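\documentclass[10pt]{article}

\usepackage[english]{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage[a4paper]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand\epsilon{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Tinf}{T_{\mathrm{inf}}}
\newcommand{\ens}[1]{\left\{#1\right\}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}

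\title{Dependence on the Lebesgue exponent of the minimal control time of 1D first-order linear hyperbolic systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that the minimal null control time of a one-dimensional linear strictly hyperbolic system, controlled from one side, can depend on the space $L^q$ in which the data and the controls are taken, and we determine for which speeds and boundary coupling matrices this happens.
The time is independent of $q$ for every bounded internal coupling exactly in two cases: when the $L^2$ time does not depend on the internal coupling, and when the boundary matrix satisfies the invertibility hypothesis of a recent article of Hu, Olive and Xin (which is void for a single control).
In every other case, some internal coupling makes $q=2$ strictly faster than all the other exponents.
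For any system, the time is smallest at $q=2$, largest at $q=1$, and nondecreasing on $[2,\infty]$.
Conversely, for five equations with suitable constant speeds, smooth couplings realize every function of $q$ that obeys these rules and the a priori bounds, provided that it is lower semicontinuous on $(1,\infty]$ and satisfies an additional inequality at $q=4/3,6/5,8/7,\ldots$
\end{abstract}

\noindent\textbf{2020 Mathematics Subject Classification.} 35L40; 93B05; 42A45

\tableofcontents

\section{Introduction and main results}

\subsection{Problem description}

\paragraph{General framework.}

We consider the control system
\begin{equation}\label{syst}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=M(x)y(t,x), \\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0), \\
y(0,x)=y^0(x),
\end{dcases}
\quad (t,x)\in(0,T)\times(0,1).
\end{equation}
Here $y=(y_-,y_+)\in\R^m\times\R^p$ is the state ($m,p\geq1$) and $u\in\R^m$ is the control.
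The matrix $\Lambda=\diag(\lambda_1,\ldots,\lambda_{m+p})$ is Lipschitz continuous, with
$$
\lambda_1<\cdots<\lambda_m<0<\lambda_{m+1}<\cdots<\lambda_{m+p}\quad\text{on }[0,1].
$$
The internal coupling matrix $M$ has entries in $L^\infty(0,1)$, and the boundary coupling matrix $Q\in\R^{p\times m}$ is arbitrary.
These assumptions are in force throughout.

Solutions are understood along the characteristics.
For $1\leq q\leq\infty$, data $y^0$ and $u$ in $L^q$ produce a unique solution, whose traces $y(t,\cdot)$ and $y(\cdot,x)$ belong to $L^q$ and depend continuously on the data.
The usual fixed point proof works for every exponent; it is written in \cite[Appendix A]{CHOS21} for $q=2$ and in \cite[Lemma 3.2]{CN19} for $q=\infty$.

\paragraph{Control problems.}

\begin{definition}
Let $1\leq q\leq\infty$.
System \eqref{syst} is null controllable in $L^q$ in time $T$ if every $y^0\in L^q(0,1)^{m+p}$ is steered to $y(T,\cdot)=0$ by some $u\in L^q(0,T)^m$.
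The infimum of these times $T$ is the minimal control time in $L^q$.
We denote it by $\Tinf(q)$.
\end{definition}

Control times are expressed through the travel times
$$
\phi_k(x)=\int_0^x\frac{d\xi}{|\lambda_k(\xi)|},\qquad T_k=\phi_k(1),
$$
which satisfy $T_1<\cdots<T_m$ and $T_{m+1}>\cdots>T_{m+p}$.
We set $T_k=0$ for $k>m+p$, and $T_0=\max\ens{T_m,T_{m+1}}$.

The characteristics do not depend on $q$, and the system is well-posed for all $q$.
One could therefore expect $\Tinf(q)$ to be constant.
This article determines when this is true.

\subsection{Literature}

Russell \cite{Rus78} proved that $\Tinf(2)\leq T_{m+1}+T_m$ and asked for the best time.
The answer was given in \cite{Wec82} for $M=0$ and in \cite{HO21a} for $\rank Q=p$.
Coron and Nguyen \cite{CN19,CN21} improved Russell's bound for generic $Q$.
We refer to \cite{HO26} for a survey.

To state the two results closest to ours, we recall from \cite{HO22} the canonical form of $Q$.
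Among the matrices $LQU$, with $L$ lower triangular, $U$ upper triangular and both invertible, exactly one has its entries in $\ens{0,1}$ and at most one $1$ per row and per column.
It is denoted by $Q^c$.
Let $\rho_0\in\ens{0,\ldots,p}$ be the largest integer such that the first $\rho_0$ rows of $Q$ are linearly independent.
For $k\leq\rho_0$, let $c_k$ be the column of the nonzero entry in the $k$-th row of $Q^c$.
We put
$$
\tau=\max\ens{T_0,\quad\max_{1\leq k\leq\rho_0}T_{m+k}+T_{c_k}},
\qquad b=T_{m+\rho_0+1}.
$$

\begin{itemize}
\item
By \cite[Theorem 1.11]{HO22}, every $M$ satisfies
\begin{equation}\label{HO bounds}
\tau\leq\Tinf(2)\leq\max\ens{\tau,\ b+T_m}.
\end{equation}
By \cite[Corollary 1.12]{HO22}, $\Tinf(2)$ is independent of $M$ if, and only if,
\begin{equation}\label{H1}\tag{H1}
b+T_m\leq\tau.
\end{equation}

\item
Hu, Olive and Xin \cite{HOX26} found $\Tinf(2)$ for every $M$ under the hypothesis
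\begin{equation}\label{H2}\tag{H2}
\text{$m\leq p$ and the leading $(m-1)\times(m-1)$ submatrix of $Q$ is invertible.}
\end{equation}
They assume $m\geq2$ and build on the case $m=1$, solved in \cite{HO21b} with the Titchmarsh convolution theorem.
We agree that \eqref{H2} holds when $m=1$.
\end{itemize}

For other matrices $Q$, the method of \cite{HO25} computes $\Tinf(2)$ for regular coefficients, under a nondegeneracy condition on their derivatives at $x=0$.

Several functional settings coexist in this literature: $L^2$ in most of the above works, $L^\infty$ in \cite{CN19}, and $C^1$ in the quasilinear theory \cite{Li10}.
We do not know of an earlier example where they lead to different minimal times for \eqref{syst}.
For the exact controllability of difference delay equations, the question of the dependence on the exponent is raised in \cite{CFMS22}.

\subsection{Main results and comments}

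In \cite{HOX26}, hypothesis \eqref{H2} serves to split the system into two simpler ones.
Our main result shows that, together with \eqref{H1}, it is also necessary and sufficient for the minimal time to be independent of the exponent.

\begin{theorem}\label{thm dichotomy}
Let $\Lambda$ and $Q$ be given.
\begin{enumerate}[(i)]
\item
If \eqref{H1} or \eqref{H2} holds, then $q\mapsto\Tinf(q)$ is constant on $[1,\infty]$ for every $M$.
\item
If neither holds, then there is a Lipschitz continuous $M$, of class $C^\infty$ if $\Lambda$ is, such that
$$
\Tinf(2)<\Tinf(q)=b+T_m\quad\text{for every } q\in[1,\infty]\setminus\ens{2}.
$$
\end{enumerate}
\end{theorem}

Item (i) covers generic matrices $Q$.
Its proof gives the value of the time (see \eqref{formula H2}) and extends the result of \cite{HOX26} to all exponents.
Item (ii) applies for instance to the non-reflecting boundary condition $Q=0$ as soon as $m\geq2$.
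It shows that, beyond \eqref{H1} and \eqref{H2}, no argument that is insensitive to the exponent can determine $\Tinf(2)$ for all $M$.

\begin{example}\label{ex}
Let $\Lambda=\diag(-2,-1,2)$ and $Q=0$.
There is $M$ of class $C^\infty$ such that
$$
\Tinf(2)=1,\qquad \Tinf(q)=\frac32\quad\text{for every }q\neq2.
$$
These are the two extreme values allowed by \eqref{HO bounds}.
Moreover, for every $T<3/2$ and every integer $k\geq0$, some $y^0\in C^k_c(0,1)^3$ cannot be steered to zero in time $T$ along a $C^k$ solution.
\end{example}

We next ask which functions $q\mapsto\Tinf(q)$ occur.
Three rules hold for all systems.

\begin{theorem}\label{thm comparison}
For all $\Lambda$, $M$, $Q$, the function $\theta=\Tinf$ satisfies
\begin{equation}\label{rules}
\theta(2)\leq\theta(q)\leq\theta(1)\ \text{ for all }q\in[1,\infty],
\qquad\theta\text{ is nondecreasing on }[2,\infty].
\end{equation}
\end{theorem}

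Interpolation would suggest that $\Tinf$ is also monotone on $[1,2]$, and duality that it takes the same value at conjugate exponents.
Both statements are false, and Theorem \ref{thm comparison} is close to a complete description.
Let
$$
\mathcal E=\ens{\frac43,\frac65,\frac87,\ldots}
$$
be the set of exponents conjugate to $4,6,8,\ldots$

\begin{theorem}\label{thm profile}
Let $m=4$, $p=1$, $Q=0$, and let $\Lambda$ be constant with $T_3+T_5\leq T_4$.
Let $\theta:[1,\infty]\to[T_4,T_4+T_5]$ satisfy \eqref{rules}.
Assume in addition that $\theta$ is lower semicontinuous on $(1,\infty]$ and that
\begin{equation}\label{extra rule}
\theta(q_0)\leq\theta(q)\quad\text{whenever } q_0\in\mathcal E\text{ and } q\leq q_0.
\end{equation}
Then there is $M$ of class $C^\infty$ such that $\Tinf(q)=\theta(q)$ for every $q\in[1,\infty]$.
\end{theorem}

Here $[T_4,T_4+T_5]$ is the whole range given by \eqref{HO bounds}.
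For instance, a smooth system can have the time $T_4$ for $q\in\ens{2}\cup\mathcal E$, and Russell's time $T_4+T_5$ for every other exponent.

\begin{corollary}\label{cor}
Let $q_1,q_2\in[1,\infty]$, and exclude the case where $q_1\in\mathcal E$ and $1<q_2<q_1$.
Then $\Tinf(q_1)\leq\Tinf(q_2)$ holds for all systems \eqref{syst} if, and only if,
$$
q_1=q_2,\quad\text{or}\quad q_1=2,\quad\text{or}\quad q_2=1,\quad\text{or}\quad 2\leq q_1\leq q_2.
$$
\end{corollary}

\begin{remark}
We do not know whether $\Tinf$ always satisfies \eqref{extra rule}, which is why a case is excluded in Corollary \ref{cor}.
The couplings we construct vanish to infinite order at $x=0$, so our examples say nothing about analytic coefficients.
\end{remark}

\begin{remark}
We use several classical ideas from harmonic analysis.
The proof of Theorem \ref{thm comparison} adapts the stable random variables of Marcinkiewicz and Zygmund \cite{MZ39} and Herz's comparison of convolution operators \cite{Her71}.
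Theorem \ref{thm profile} relies on Bourgain's $\Lambda(p)$ sets \cite{Bou89} and on transference in the spirit of \cite{CW77}.
The special role of even integers, and the amplification of a small defect by products, are familiar from the majorant problem \cite{HL35,Bac73}.
The closest result of this kind that we know is \cite[Theorem 1.4]{BOS21}, which gives operators on the Hardy spaces of $\mathbb T^\infty$ that are bounded only for finitely many even exponents.
\end{remark}

\paragraph{Organization of the paper.}
Section \ref{sect prelim} turns null controllability into a problem about convolution equations.
Theorem \ref{thm comparison} is proved in Section \ref{sect comparison}.
Section \ref{sect design} contains the construction behind all our examples.
It is applied to Theorem \ref{thm dichotomy} in Section \ref{sect dichotomy}, to Theorem \ref{thm profile} and Corollary \ref{cor} in Section \ref{sect profile}, and to Example \ref{ex} in Section \ref{sect example}.

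\paragraph{Notations.}
When $q$ and $s$ appear together, they are conjugate: $1/q+1/s=1$.
In a convolution, a function given on an interval is extended by zero to $\R$.
The Dirac mass at $0$ is $\delta$, and $Q_i$ is the $i$-th row of $Q$.
The positive constants $c,C$ may change from line to line.

\section{Preliminary results}\label{sect prelim}

We use the Titchmarsh theorem in the following form: if two distributions $\mu,\nu$ are supported in $[0,\infty)$, then
\begin{equation}\label{titchmarsh}
\inf\supp(\mu*\nu)=\inf\supp\mu+\inf\supp\nu.
\end{equation}
This follows by truncation from the compactly supported case \cite[Theorem 4.3.3]{Hor90}.

\subsection{Equivalent system by the backstepping method}

By \cite{HVDMK19} (see also \cite[Section 3]{HO22}), there are an invertible diagonal Lipschitz matrix $D$ and bounded matrices $K$ and $G$ such that the transformation
$$
y\longmapsto D(x)y(t,x)-\int_0^xK(x,\xi)D(\xi)y(t,\xi)\,d\xi
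$$
maps the $L^2$ solutions of \eqref{syst} onto those of
\begin{equation}\label{syst G}
\begin{dcases}
\partial_t y(t,x)+\Lambda(x)\partial_x y(t,x)=G(x)y_-(t,0), \\
y_-(t,1)=u(t), \quad y_+(t,0)=Qy_-(t,0).
\end{dcases}
\end{equation}
By density, the same is true for $L^1$ solutions.
The transformation is an isomorphism of every $L^q(0,1)^{m+p}$.
The two controls differ by an invertible constant matrix and the addition of a bounded function.
Hence \eqref{syst} and \eqref{syst G} have the same $\Tinf(q)$ for every $q$.

\subsection{Reduction to convolution equations}

Let $g$ be a $p\times m$ matrix of locally bounded functions on $[0,\infty)$, and let $A=Q\delta+g$.
Consider the equations
\begin{equation}\label{conv}
(A*w)_i=0\quad\text{on }(0,T_{m+i}),\qquad1\leq i\leq p.
\end{equation}

\begin{definition}
Let $T\geq T_0$.
We say that $P(q,T)$ holds if, for every $f\in L^q(0,\infty)^m$, there is a solution $w\in L^q(0,\infty)^m$ of \eqref{conv} such that
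\begin{equation}\label{data}
w_j=f_j\quad\text{on }(T-T_j,\infty),\qquad1\leq j\leq m.
\end{equation}
We call $w_j$ \emph{free} on any subinterval of $(0,T-T_j)$.
\end{definition}

Clearly, $P(q,T)$ persists when $T$ increases.

\begin{proposition}\label{prop reduction}
Let $\Lambda$ and $Q$ be given.
\begin{enumerate}[(i)]
\item
For every $M$, there is $g$ such that
\begin{equation}\label{Tinf by P}
\Tinf(q)=\inf\ens{T\geq T_0\ :\ P(q,T)\text{ holds}}\quad\text{for all }q\in[1,\infty].
\end{equation}
\item
For every $g$, formula \eqref{Tinf by P} holds for the matrix $M$ whose only nonzero entries are
\begin{equation}\label{def M}
M_{m+i,j}(x)=\left(1-\frac{\lambda_{m+i}(x)}{\lambda_j(x)}\right)g_{ij}\big(\phi_{m+i}(x)+\phi_j(x)\big),
\qquad i\leq p,\ j\leq m.
\end{equation}
\end{enumerate}
\end{proposition}

For $q=2$, item (i) is essentially contained in \cite{HO21b,HO22}.
In particular, the removal of the first $m$ rows of $G$ is \cite[Theorem 7.1]{HO22}.
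Steps 2 and 3 below are a variant, valid for all exponents, of the compactness-uniqueness argument used there and in \cite{CN21} (see also \cite{Oli26}).

\begin{proof}
\begin{enumerate}
\item
In the $k$-th equation of \eqref{syst G}, take $\phi_k(x)\in(0,T_k)$ as the new space variable.
The rows of $G$ become row vectors $g_j^-$ on $(0,T_j)$, $j\leq m$, and $g_i$ on $(0,T_{m+i})$, $i\leq p$, which we extend by zero.
The $g_i$ are the rows of $g$.
With $v=y_-(\cdot,0)$, integration along the characteristics gives
\begin{align*}
y_j(t,x)&=e_j(t+x)+\int_0^tg_j^-(t+x-\sigma)v(\sigma)\,d\sigma,\\
y_{m+i}(t,x)&=\int_0^tg_i(x-\sigma)v(t-\sigma)\,d\sigma+
\begin{cases}Q_iv(t-x)&\text{if }x<t,\\ y^0_{m+i}(x-t)&\text{if }x>t,\end{cases}
\end{align*}
where $e_j=y_j^0$ on $(0,T_j)$ and $e_j(T_j+\cdot)=u_j$.
The integrals are continuous in $x$.
So, if $T<T_k$, the condition $y_k(T,\cdot)=0$ forces $y_k^0$ to be continuous on an interval of length $T_k-T$.
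Therefore $\Tinf(q)\geq T_0$.

Let $T\geq T_0$.
Let $V_T$ be the closed subspace of those $v\in L^q(0,T)^m$ for which $w=v(T-\cdot)$ satisfies \eqref{conv}, and define
$$
\Phi_T:V_T\longrightarrow\prod_{j\leq m}L^q(0,T_j),\qquad
(\Phi_Tv)_j=(v_j-g_j^-*v)|_{(0,T_j)}.
$$
If $y(T,\cdot)=0$, then $v\in V_T$ and $\Phi_Tv=y_-^0$.
Conversely, given such a $v$, extend it by zero and define the control by $e_j=v_j-g_j^-*v$ on $(0,T+T_j)$.
The corresponding solution has trace $v$, by uniqueness for Volterra equations, and it vanishes at time $T$.
Thus the space $X_T$ of the initial data that can be steered to zero in time $T$ is $\ens{y^0: y^0_-\in\Phi_T(V_T)}$.

\item
We claim that, if $X_T$ has finite codimension, then $X_{T'}$ is the whole space for every $T'>T$.
The spaces $X_t$ increase with $t$, so there are $T\leq t<t+\eta\leq T'$ with $X_t=X_{t+\eta}$.
A trajectory that reaches zero at time $t+2\eta$ satisfies $y(\eta,\cdot)\in X_{t+\eta}=X_t$.
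Hence $X_{t+2\eta}=X_{t+\eta}$, and by induction $X_{t+k\eta}=X_t$ for all $k$.
But the system is null controllable in any time larger than $T_m+T_{m+1}$: solve the Volterra system $v_j-g_j^-*v=y_j^0$ on $(0,T_m)$ and take $v=0$ afterwards.
The claim follows.

\item
Let $\Phi_T^0$ be the operator obtained by replacing all the $g_j^-$ by $0$.
It is onto exactly when $P(q,T)$ holds.
The difference $\Phi_T-\Phi_T^0$ is compact, since it is a convolution with an integrable kernel on a bounded interval.
So, if one of these two operators is onto, the range of the other has finite codimension.
Step 2 applies to both systems, and (i) follows.

\item
Let $M$ be given by \eqref{def M}.
We know from (i) that $\Tinf(q)\geq T_0$, so let $T\geq T_0$.
The components of $y_-$ solve free transport equations.
Those vanishing at time $T$ are $y_j(t,x)=w_j(T-t-\phi_j(x))$, where $w_j$ is zero on $(-\infty,0)$, is chosen by the control on $(0,T-T_j)$, and is prescribed by $y^0_j$ on $(T-T_j,T)$.
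Let $0<\sigma<T_{m+i}$.
Integrate the equation of $y_{m+i}$ along the characteristic issued from $(T-\sigma,0)$, using the variable $\phi_{m+i}(x)+\phi_j(x)$ in the $j$-th term.
This gives $y_{m+i}(T,\phi_{m+i}^{-1}(\sigma))=(A*w)_i(\sigma)$.
So null controllability in $L^q$ in time $T$ is equivalent to $P(q,T)$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Removal of the linearly independent rows}

\begin{lemma}\label{lem continuation}
Let $T\geq\tau$.
Then $w_{c_1},\ldots,w_{c_{\rho_0}}$ are free on $(0,b)$.
Moreover, every $w\in L^q(0,b)^m$ that satisfies the restrictions of \eqref{conv} and \eqref{data} to $(0,b)$ extends to a solution of \eqref{conv}--\eqref{data} in $L^q(0,\infty)^m$.
\end{lemma}

\begin{proof}
Let $k\leq\rho_0$.
The components $w_{c_1},\ldots,w_{c_k}$ are free on $(0,T_{m+k})$, because $T-T_{c_l}\geq T_{m+l}\geq T_{m+k}$ for $l\leq k$.
The submatrix of $Q=L^{-1}Q^cU^{-1}$ with rows $1,\ldots,k$ and columns $c_1,\ldots,c_k$ is invertible.
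Indeed, up to permutations, it is the product of principal submatrices of the invertible triangular matrices $L^{-1}$ and $U^{-1}$.

We extend $w$ to $(T_{m+k+1},T_{m+k})$ successively for $k=\rho_0,\ldots,1$.
Only the first $k$ equations are imposed on this interval.
We take $w_j=f_j$ there for $j\notin\ens{c_1,\ldots,c_k}$.
What remains is a Volterra system of the second kind for $w_{c_1},\ldots,w_{c_k}$, which has a solution in $L^q$.
Finally, we take $w=f$ on $(T_{m+1},\infty)$.
\end{proof}

If also $T\geq b+T_m$, we can start from $w=0$ on $(0,b)$.
Therefore,
\begin{equation}\label{upper bound}
\Tinf(q)\leq\max\ens{\tau,\ b+T_m}\quad\text{for all }q\in[1,\infty].
\end{equation}

\section{Comparison of the exponents}\label{sect comparison}

\begin{proof}[Proof of Theorem \ref{thm comparison}]
We use \eqref{Tinf by P}.
Fix $T\geq T_0$ and $\epsilon>0$, and write $a_j=T-T_j$.
\begin{enumerate}
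\item
\emph{Duality.}
Let $\mathcal V$ be the space of the functions $\varphi:[0,\infty)\to\R^m$ of the form
$$
\varphi_j(t)=\sum_{i\leq p}\left(Q_{ij}z_i(t)+\int_0^\infty g_{ij}(\sigma)z_i(t+\sigma)\,d\sigma\right),
$$
where $z_i$ is continuous on $[0,\infty)$ and vanishes on $[T_{m+i},\infty)$.
These functions are continuous and vanish on $[T_{m+1},\infty)$.
The space $\mathcal V$ is invariant under the shifts $\varphi\mapsto\varphi(\cdot+t)$, $t\geq0$.
A function $w$ solves \eqref{conv} if, and only if, $\int_0^\infty w\cdot\varphi=0$ for all $\varphi\in\mathcal V$.

Denote by $O(s,T)$ the existence of $C$ such that
$$
\sum_j\norm{\varphi_j}_{L^s(0,\infty)}\leq C\sum_j\norm{\varphi_j}_{L^s(0,a_j)},\qquad\forall\varphi\in\mathcal V.
$$
Conditions \eqref{conv}--\eqref{data} read $\sum_j\int_0^{a_j}w_j\varphi_j=-\sum_j\int_{a_j}^\infty f_j\varphi_j$.
So $P(q,T)$ implies $O(s,T)$ for all $q$, by the open mapping theorem.
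The converse holds for $s<\infty$, by the Hahn--Banach theorem.

\item
\emph{$O(\infty,T)$ implies $P(q,T+\epsilon)$ for all $q$.}
Fix $j\leq m$ and $t_0\geq0$.
By the Hahn--Banach and Riesz theorems, there are finite measures $\mu_l$ on $[0,a_l]$ such that $\varphi_j(t_0)=\sum_l\int\varphi_l\,d\mu_l$ on $\mathcal V$.
Apply this identity to $\varphi(\cdot+t)$ and integrate against $\psi(t)$, where $\psi\in L^q(0,\epsilon)$.
We find that
$$
w_l=\delta_{lj}\,\psi(\cdot-t_0)-\mu_l*\psi,\qquad1\leq l\leq m,
$$
is an $L^q$ solution of \eqref{conv}.
Since $\mu_l*\psi$ vanishes on $(a_l+\epsilon,\infty)$, it satisfies \eqref{data} at time $T+\epsilon$ for the datum $f_l=\delta_{lj}\psi(\cdot-t_0)$.
Every $f$ is a finite sum of such data, plus a function supported in $[T_{m+1},\infty)$, which itself solves \eqref{conv}.
This proves $P(q,T+\epsilon)$, and hence $\Tinf(q)\leq\Tinf(1)$.

\item
\emph{$O(s,T)$ implies $O(r,T+\epsilon)$ if $1\leq s<r\leq2$, or if $s<\infty$ and $r=2$.}
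Let $Y_1,Y_2,\ldots$ be independent standard symmetric $r$-stable random variables (Gaussian if $r=2$).
In both cases $\mathbb E|Y_1|^s<\infty$, and for real $x_k$,
$$
\mathbb E\Big|\sum_kx_kY_k\Big|^s=\mathbb E|Y_1|^s\,\Big(\sum_k|x_k|^r\Big)^{s/r}.
$$
Let $\varphi\in\mathcal V$.
Apply $O(s,T)$ to $(\epsilon/N)^{1/r}\sum_{k=1}^NY_k\,\varphi(\cdot+k\epsilon/N)\in\mathcal V$, raise to the power $s$, take expectations, and let $N\to\infty$.
The Riemann sums converge uniformly, and we obtain
$$
\sum_j\int_0^\infty\norm{\varphi_j}_{L^r(t,t+\epsilon)}^s\,dt
\leq C\sum_j\int_0^{a_j}\norm{\varphi_j}_{L^r(t,t+\epsilon)}^s\,dt
\leq CT\sum_j\norm{\varphi_j}^s_{L^r(0,a_j+\epsilon)}.
$$
If $I\subset(\epsilon,\infty)$ is an interval of length $\epsilon/2$, the left-hand side is at least $\frac\epsilon2\sum_j\norm{\varphi_j}^s_{L^r(I)}$.
Finitely many such intervals cover $(\epsilon,T_{m+1})$, so $O(r,T+\epsilon)$ holds.

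By Step 1, the case $r=2$ gives $\Tinf(2)\leq\Tinf(q)$ for $q>1$, and the case $s<r\leq2$ gives the monotonicity on $[2,\infty]$. \qedhere
\end{enumerate}
\end{proof}

\section{Design of the internal coupling}\label{sect design}

In this section we encode a sequence of convolution inequalities on $\R$ into one equation with smooth kernels.
Each inequality is placed at its own frequency, and a delay decides for which control times it matters.
Here $\norm{\cdot}_s$ is the norm of $L^s(\R;\mathbb C)$, and $d\geq0$ is a fixed integer.

\begin{definition}
A \emph{block} is a tuple $B=(\alpha,\beta_1,\ldots,\beta_d;z)$, where $\alpha$ and the $\beta_j$ are compactly supported complex measures on $\R$, and $z\in C_c^\infty(\R;\mathbb C)\setminus\ens{0}$.
For $1\leq s\leq\infty$, we set $\norm{\zeta}_{B,s}=\norm{\zeta}_s+\sum_j\norm{\beta_j*\zeta}_s$ and
$$
\kappa_s(B)=\sup_{\zeta\in C_c^\infty\setminus\ens{0}}\frac{\norm{\alpha*\zeta}_s}{\norm{\zeta}_{B,s}},
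\qquad
\gamma_s(B)=\frac{\norm{\alpha*z}_s}{\norm{z}_{B,s}}.
$$
\end{definition}

Both numbers are finite.
The first will be used to prove controllability, and the second to disprove it.

Let $b>0$, let $h_1,\ldots,h_{d+2}$ be given kernels, and let $0<a<b$.
We say that $R(q,a)$ holds if, for every $f\in L^q(a,b)$, there are $w_1,\ldots,w_{d+2}\in L^q(0,b)$ such that
\begin{equation}\label{row}
\sum_{j=1}^{d+2}h_j*w_j=0\ \text{ on }(0,b),\qquad w_{d+2}=f\ \text{ on }(a,b).
\end{equation}

\begin{proposition}\label{prop gluing}
Let $(B_n)_{n\geq1}$ be blocks, and let $t_n\in(0,b]$.
There are real functions $h_1,\ldots,h_{d+2}\in C^\infty(\R)$, vanishing on $(-\infty,0]$, such that for all $0<a<b$ and $1\leq q\leq\infty$:
\begin{enumerate}[(i)]
\item
$R(q,a)$ holds if $t_n\leq a$ for all $n$;
\item
$R(q,a)$ holds if $q>1$ and $\sum_{n:\,t_n>a}\kappa_s(B_n)<\infty$;
\item
$R(q,a)$ fails if $\sup_{n:\,t_n=t}\gamma_s(B_n)=\infty$ for some $t>a$.
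\end{enumerate}
\end{proposition}

\begin{proof}
Write $B_n=(\alpha_n,\beta_{1,n},\ldots,\beta_{d,n};z_n)$.
\begin{enumerate}
\item
\emph{Normalization.}
Convolving $\alpha$ and all the $\beta_j$ with one probability density $\psi\in C_c^\infty$ does not increase $\kappa_s$, as we see by testing the original block on $\psi*\zeta$.
If $\psi$ is concentrated close enough to $0$, this changes $\gamma_s$ by at most $1$ for all $s$ at once.
Indeed, $\alpha*z$ and the $\beta_j*z$ change little in $L^1\cap L^\infty$, and $\inf_s\norm{z}_s>0$.
Next, $\kappa_s$ and $\gamma_s$ are unchanged if we translate any member of a block.
They are also unchanged if we dilate all the members, keeping the total variations of the measures fixed.
We may therefore assume that all the members of $B_n$ belong to $C_c^\infty(0,\epsilon_n)$, where
\begin{equation}\label{small support}
\epsilon_n\Big(1+\sum_j\norm{\beta_{j,n}}_1\Big)\leq2^{-n}.
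\end{equation}
We then fix $\psi_n\in C_c^\infty$ with $\norm{\psi_n}_1=1$ and $\norm{\alpha_n-\alpha_n*\psi_n}_1\leq2^{-n}$.

\item
\emph{Separation of the frequencies.}
Multiply $\psi_n$ and all the members of $B_n$ by $e^{i\xi_nx}$, keeping the same names.
This preserves $\kappa_s$, $\gamma_s$ and the properties of Step 1.
Define the objects with index $-n$ as the complex conjugates of those with index $n$, and set $t_{-n}=t_n$.

For $u,v\in C_c^\infty$, an integration by parts shows that $(e^{i\xi x}u)*(e^{i\eta x}v)\to0$ in $L^1\cap L^\infty$ as $|\xi-\eta|\to\infty$.
So we can choose $0<\xi_1<\xi_2<\cdots$ inductively so that, for all distinct $n,l\in\Z\setminus\ens{0}$, all $v\in\ens{\alpha_l,\beta_{1,l},\ldots,\beta_{d,l}}$ and all $s\in[1,\infty]$,
\begin{equation}\label{orthogonality}
\norm{\psi_n*v}_1\leq2^{-|l|},\qquad
\norm{z_n*v}_s\leq2^{-|l|}\norm{z_n}_s,\qquad
\sup_x\Big|\int_0^xv\Big|\leq2^{-|l|}.
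\end{equation}
By the last bound, the series
$$
\mu=\sum_{n\neq0}\alpha_n(\cdot-b+t_n),\qquad\nu_j=\sum_{n\neq0}\beta_{j,n},
$$
and all their subseries, converge in the sense of distributions.
The sums $\mu$ and $\nu_j$ are real and supported in $[0,b+1]$.

Let $h_1(x)=e^{-1/x}$ for $x>0$ and $h_1(x)=0$ otherwise.
Set $h_{1+j}=h_1*\nu_j$ for $1\leq j\leq d$, and $h_{d+2}=h_1*\mu$.
By \eqref{titchmarsh}, the first equation in \eqref{row} is equivalent to
\begin{equation}\label{row distribution}
w_1+\sum_{j=1}^d\nu_j*w_{1+j}+\mu*w_{d+2}=0\quad\text{in }\mathcal D'(-\infty,b).
\end{equation}

\item
\emph{Proof of (i) and (ii).}
Let $\mu_a$ be the part of the series $\mu$ with $t_n>a$.
For $f\in L^q(a,b)$ we have $\mu*f=\mu_a*f$ on $(-\infty,b)$.
In case (i), $\mu_a=0$ and $(0,\ldots,0,f)$ is a solution.

Consider case (ii), and let $\zeta\in C_c^\infty$.
By \eqref{orthogonality}, $\norm{\beta_{j,n}*\psi_n-\nu_j*\psi_n}_1\leq2$.
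Testing $B_n$ on $\psi_n*\zeta$, we get
$$
\norm{\alpha_n*\zeta}_s\leq2^{-|n|}\norm{\zeta}_s+\kappa_s(B_n)\Big((1+2d)\norm{\zeta}_s+\sum_j\norm{\nu_j*\zeta}_s\Big).
$$
Summing over the indices with $t_n>a$ gives
$\norm{\mu_a*\zeta}_s\leq C\big(\norm{\zeta}_s+\sum_j\norm{\nu_j*\zeta}_s\big)$.
Hence
$$
(\zeta,\nu_1*\zeta,\ldots,\nu_d*\zeta)\longmapsto-(\mu_a*\zeta*f)(0)
$$
is a bounded functional on a subspace of $L^s(\R)^{d+1}$.
Since $s<\infty$, the Hahn--Banach theorem provides $v_0,\ldots,v_d\in L^q(\R)$, which we may take real, such that
\begin{equation}\label{global solution}
v_0+\sum_j\nu_j*v_j+\mu_a*f=0\quad\text{in }\mathcal D'(\R).
\end{equation}

We now bring the supports into $[0,\infty)$.
Let $\chi$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[a/2,\infty)$.
The commutator of $\chi$ with the convolution by $\beta_{j,n}$ has norm at most $\norm{\chi'}_\infty\epsilon_{|n|}\norm{\beta_{j,n}}_1$ on $L^q$.
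By \eqref{small support}, the distribution $k_j=\chi\,(\nu_j*v_j)-\nu_j*(\chi v_j)$ thus belongs to $L^q(\R)$.
It vanishes on $(-\infty,0)$.
Multiplying \eqref{global solution} by $\chi$, and noting that $\mu_a*f$ is supported in $[a,\infty)$, we see that
$$
w_1=\chi v_0+\sum_jk_j,\qquad w_{1+j}=\chi v_j,\qquad w_{d+2}=f
$$
solve \eqref{row distribution}.
So do their restrictions to $(0,b)$.

\item
\emph{Proof of (iii).}
Assume $R(q,a)$.
By the open mapping theorem, every complex $f$ has a solution with $\sum_j\norm{w_j}_q\leq C\norm{f}_q$.
Let $t_n=t>a$.
Convolve \eqref{row distribution} with $z_n\in C_c^\infty(0,\epsilon_n)$ and evaluate at $b$.
By \eqref{orthogonality}, the functions $\nu_j*z_n$ and $\mu*z_n$ differ from $\beta_{j,n}*z_n$ and $(\alpha_n*z_n)(\cdot-b+t)$ by at most $2\norm{z_n}_s$ in $L^s$.
H\"older's inequality then gives
$$
|(\alpha_n*z_n*w_{d+2})(t)|\leq C\norm{z_n}_{B_n,s}\norm{f}_q,
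$$
with $C$ independent of $n$ and $f$.
The left-hand side only involves $w_{d+2}$ on $(t-2\epsilon_n,t)$.
For large $n$ this interval lies in $(a,b)$, where $w_{d+2}=f$.
Taking the supremum over $f$, we obtain $\gamma_s(B_n)\leq C$ for all large $n$ with $t_n=t$. \qedhere
\end{enumerate}
\end{proof}

\section{Proof of the main result}\label{sect dichotomy}

\begin{proof}[Proof of Theorem \ref{thm dichotomy}]
By \eqref{HO bounds} and Theorem \ref{thm comparison}, we have $\Tinf(q)\geq\tau$ for all $q$.
\begin{enumerate}
\item
If \eqref{H1} holds, then $\Tinf(q)=\tau$ for all $q$, by \eqref{upper bound}.
From now on, assume that \eqref{H1} fails.
Then $b>0$, that is $\rho_0<p$, and $m\notin\ens{c_1,\ldots,c_{\rho_0}}$.
The leading square submatrices of $Q$ and $Q^c$ have the same ranks.
Therefore \eqref{H2} is now equivalent to
\begin{equation}\label{H2 bis}
\ens{c_1,\ldots,c_{\rho_0}}=\ens{1,\ldots,m-1}.
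\end{equation}

\item
Assume \eqref{H2 bis}, so that $\rho_0=m-1$.
Let $g$ be given by Proposition \ref{prop reduction} (i), and let $T\geq\tau$.
By Lemma \ref{lem continuation}, it suffices to work on $(0,b)$, where $w'=(w_1,\ldots,w_{m-1})$ is free.
Write
$$
A=\begin{pmatrix}A^{11}&A^{12}\\A^{21}&A^{22}\end{pmatrix},
$$
with $A^{11}$ of size $(m-1)\times(m-1)$.
By \eqref{H2} and a Neumann series, $A^{11}$ has a convolution inverse $Z$, equal to a matrix times $\delta$ plus a locally bounded function on $[0,\infty)$.
Let $\omega_m,\ldots,\omega_p$ be the entries of the column $A^{22}-A^{21}*Z*A^{12}$ (of $A$ if $m=1$).
On $(0,b)$, equations \eqref{conv} are equivalent to
$$
w'=-Z*A^{12}*w_m,\qquad\omega_k*w_m=0\ \text{ on }(0,T_{m+k}),\quad m\leq k\leq p.
$$
The first equation just defines $w'\in L^q$.
Set $\ell_k=\min\ens{T_{m+k},\inf\supp\omega_k}$.
By \eqref{titchmarsh}, the other equations say that $w_m=0$ on $(0,T_{m+k}-\ell_k)$ for each $k$.
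This is compatible with \eqref{data} for all $f$ exactly when $w_m$ is free on these intervals.
Hence, for every $q$,
\begin{equation}\label{formula H2}
\Tinf(q)=\max\ens{\tau,\quad\max_{m\leq k\leq p}T_{m+k}-\ell_k+T_m}.
\end{equation}
This proves (i).

\item
Assume now that \eqref{H2 bis} fails.
Then there is $j_0<m$ outside $\ens{c_1,\ldots,c_{\rho_0}}$.
We first choose blocks with $d=0$.
The Rudin--Shapiro measures \cite{Rud59} have the form $\sigma_n=\sum_{0\leq k<2^n}\pm\,\delta(\cdot-k)$, and their Fourier transforms are bounded by $2^{(n+1)/2}$.
Let $\check\sigma_n$ be the reflection of $\sigma_n$, and fix $\psi\in C_c^\infty(0,1)\setminus\ens{0}$.
For each $n\geq1$, take the two blocks
$$
(\alpha_n;\psi)\quad\text{and}\quad(\alpha_n;\check\sigma_n*\psi),\qquad\alpha_n=n^{-2}2^{-n/2}\sigma_n.
$$
Both have $\kappa_2\leq\sqrt2\,n^{-2}$.
The first has $\gamma_s=n^{-2}2^{n(1/s-1/2)}$.
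The second has $\gamma_s\geq n^{-2}2^{n(1/2-1/s)}$, because $\sigma_n*\check\sigma_n$ has mass $2^n$ at $0$.
Proposition \ref{prop gluing}, with all $t_n$ equal to $b$, gives smooth $h_1,h_2$ such that
\begin{equation}\label{only two}
\text{for every $a\in(0,b)$, \quad $R(q,a)$ holds if, and only if, $q=2$.}
\end{equation}

Let $i_0=\rho_0+1$.
Take $g_{i_0j_0}=h_1$, $g_{i_0m}=h_2$, and all the other entries of $g$ equal to zero.
Define $M$ by \eqref{def M}; it has the required regularity.
The row $Q_{i_0}$ is a linear combination of the previous rows.
So, on $(0,b)$, the first $i_0$ equations of \eqref{conv} are equivalent to
\begin{equation}\label{first rows}
Q_1w=\cdots=Q_{\rho_0}w=0,\qquad h_1*w_{j_0}+h_2*w_m=0.
\end{equation}

\item
Let $q\neq2$ and $\tau<T<b+T_m$.
By \eqref{first rows}, $P(q,T)$ would imply $R(q,T-T_m)$, contradicting \eqref{only two}.
Together with \eqref{upper bound}, this gives $\Tinf(q)=b+T_m$.

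\item
Finally, let $b'=T_{m+i_0+1}<b$ and
$$
T^*=\max\ens{\tau,\ b+T_{j_0},\ b'+T_m}<b+T_m.
$$
Let $T^*<T<b+T_m$ and $f\in L^2(0,\infty)^m$.
Apply $R(2,T-T_m-b')$ to $f_m(\cdot+b')$, and shift the solution to the right by $b'$.
We obtain $w_{j_0},w_m\in L^2(0,b)$ that vanish on $(0,b')$ and solve the last equation of \eqref{first rows}, with $w_m=f_m$ on $(T-T_m,b)$.
Note that $w_{j_0}$ is free on $(0,b)$.

For the other indices $j\notin\ens{c_1,\ldots,c_{\rho_0}}$, take $w_j=f_j\mathbf 1_{(T-T_j,\infty)}$.
Then determine the free components $w_{c_1},\ldots,w_{c_{\rho_0}}$ pointwise from $Q_1w=\cdots=Q_{\rho_0}w=0$, using the invertible submatrix from the proof of Lemma \ref{lem continuation}.
The resulting $w$ vanishes on $(0,b')$, so the equations \eqref{conv} with $i>i_0$ hold as well.
By Lemma \ref{lem continuation}, $P(2,T)$ holds.
Thus $\Tinf(2)\leq T^*<b+T_m$. \qedhere
\end{enumerate}
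\end{proof}

\section{Systems with a prescribed minimal control time}\label{sect profile}

For Theorem \ref{thm profile}, we need blocks that are large at one exponent and small on both sides of it.
The Riesz--Thorin theorem forbids this when $d=0$.
It does not apply to operators defined only on a translation invariant subspace, and we start from such operators on finite groups.

\subsection{Multipliers on finite groups}

Finite abelian groups carry their uniform probability measure.
By a \emph{multiplier} we mean an invertible operator $S$ on the complex span $E$ of a set $\Gamma$ of characters, which is diagonal in the basis $\Gamma$.
Its operator norm on $(E,\norm{\cdot}_s)$ is denoted by $\norm{S}_s$.
By Fubini's theorem, $\norm{S_1\otimes S_2}_s\leq\norm{S_1}_s\norm{S_2}_s$.

We say that $r\in[1,\infty)$ is \emph{separated} from a set $F\subset[1,\infty)$ if $r$ has a neighborhood $W$ in $[1,\infty)$ with the following property.
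For every $\eta>0$, there are a multiplier $S$ and $f\in E\setminus\ens{0}$ such that
$$
\norm{S}_s\leq\eta\quad(s\in F),\qquad\norm{f}_s\leq\eta\norm{Sf}_s\quad(s\in W).
$$
Every $r$ is separated from the empty set, by scalar multipliers.

\begin{lemma}\label{lem left}
If $2<s_0<r<\infty$, then $r$ is separated from $[1,s_0]$.
\end{lemma}

\begin{proof}
By Bourgain's theorem \cite[Theorem 1]{Bou89}, for every $N$ there is a set $\Gamma$ of at least $N^{2/s_0}$ characters of $\Z/N\Z$ such that $\norm{e}_{s_0}\leq C\norm{e}_2$ on $E$, with $C$ depending only on $s_0$.
By H\"older's inequality, we also have $\norm{e}_2\leq C\norm{e}_1$ on $E$.
So every multiplier with eigenvalues $\pm1$ satisfies $\norm{S}_s\leq C$ for $1\leq s\leq s_0$.

Fix $r_0\in(s_0,r)$ and $W=(r_0,r+1)$.
By Khintchine's inequality, some $f=\sum_{\chi\in\Gamma}\pm\chi$ satisfies $\norm{f}_{r+1}\leq C|\Gamma|^{1/2}$.
Let $S$ be the change of signs such that $Sf=\sum_{\chi\in\Gamma}\chi$.
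Since $(Sf)(0)=|\Gamma|$, we have $\norm{Sf}_{r_0}\geq|\Gamma|N^{-1/r_0}$.
Hence $\norm{Sf}_s\geq cN^{1/s_0-1/r_0}\norm{f}_s$ on $W$.
We conclude by multiplying $S$ by a small constant and taking $N$ large.
\end{proof}

The next lemma goes in the opposite direction.
It rests on the fact that the Riemann sums of $|1-e^{ix}|^s$ converge faster when $s$ is larger.

\begin{lemma}\label{lem right}
If $1\leq r<s_1\leq s_2<\infty$ and $r$ is not an even integer, then $r$ is separated from $[s_1,s_2]$.
\end{lemma}

\begin{proof}
\begin{enumerate}
\item
For $0\leq t\leq1$, let $C_l(s,t)=C_{-l}(s,t)$ be the Fourier coefficients of $x\mapsto|1-te^{ix}|^s$.
For $t<1$,
$$
C_l(s,t)=\frac1{2\pi i}\oint_{|z|=1}(1-tz)^{s/2}(1-t/z)^{s/2}z^{l-1}\,dz.
$$
For $l>s/2$, we collapse the contour onto the cut $[0,t]$ and set $z=tu$.
This gives
\begin{equation}\label{coefficients}
C_l(s,t)=-\frac{\sin(\pi s/2)}{\pi}\,t^l\int_0^1(1-t^2u)^{s/2}(1-u)^{s/2}u^{l-1-s/2}\,du,
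\end{equation}
and the formula extends to $t=1$ by continuity.
We use $v^{l/2}(1-v)^{s/2}\leq(s/l)^{s/2}$ with $v=t^2u$.
Denoting Euler's beta function by $\mathrm B$, we get
\begin{equation}\label{decay}
|C_l(s,t)|\leq\Big(\frac sl\Big)^{s/2}\mathrm B\Big(1+\frac s2,\frac{l-s}2\Big)\leq Cl^{-1-s},
\end{equation}
uniformly for $0\leq t\leq1$, $1\leq s\leq s_2$ and $l\geq2s_2$.
Also, $C_0(s,t)\geq1$ by Jensen's inequality.

\item
Let $N\geq2s_2$ be large.
On $\Z/N\Z$, let $\chi(k)=e^{2\pi ik/N}$ and $\Gamma=\ens{1,\chi}$, and define $S1=1$, $S\chi=e^{i\pi/N}\chi$.
Let $e\in E$ have coefficients of moduli $1$ and $t\leq1$, in either order.
For some real $x$,
$$
\norm{e}_s^s=\frac1N\sum_{k=0}^{N-1}\big|1-te^{i(x+2\pi k/N)}\big|^s=\sum_{l\in\Z}C_{lN}(s,t)e^{ilNx}.
$$
By \eqref{decay}, this equals $C_0(s,t)+O(N^{-1-s})$.
The same is true for $Se$, with the same $t$.
Therefore,
$$
\norm{S}_s\leq1+CN^{-1-s_1},\qquad s_1\leq s\leq s_2.
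$$

\item
For $f_0=1-\chi$, the same expansion gives
$$
\norm{f_0}_r^r-\norm{Sf_0}_r^r=4\sum_{l\geq1\text{ odd}}C_{lN}(r,1).
$$
By \eqref{coefficients}, $C_l(r,1)=-\pi^{-1}\sin(\pi r/2)\,\mathrm B(1+r,l-r/2)$.
As $r$ is not even, all the terms of the sum have the same sign, and the first has modulus at least $cN^{-1-r}$.
Moreover, $S^2f_0$ is a translate of $f_0$.
So one of the functions $f\in\ens{f_0,Sf_0}$ satisfies
$$
\norm{Sf}_r\geq(1+cN^{-1-r})\norm{f}_r.
$$

Since $r<s_1$, we can fix $N$ such that $\norm{Sf}_r/\norm{f}_r>\sup_{[s_1,s_2]}\norm{S}_s$.
After multiplying $S$ by a constant, there are $\eta_0<1$ and a neighborhood $W$ of $r$ such that $\norm{S}_s\leq\eta_0$ on $[s_1,s_2]$ and $\norm{f}_s\leq\eta_0\norm{Sf}_s$ on $W$.
The tensor powers $S^{\otimes n}$ and $f^{\otimes n}$ satisfy these inequalities with $\eta_0^n$. \qedhere
\end{enumerate}
\end{proof}

\subsection{From multipliers to blocks}

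We now take $d=2$.
The kernel $\beta_1$ combines the two lemmas, and the kernel $\beta_2$ penalizes the distance to the subspace $E$.

\begin{proposition}\label{prop blocks}
Let $F\subset[1,\infty)$ be compact.
\begin{enumerate}[(i)]
\item
Let $r\in[1,\infty)\setminus F$.
Assume that $F\subset(r,\infty)$ if $r\leq2$, and that $F\subset[1,r)$ if $r$ is an even integer.
Then $r$ has a neighborhood $W$ such that, for every $\eta>0$, some block $B$ satisfies $\kappa_s(B)\leq\eta$ on $F$ and $\gamma_s(B)\geq1/\eta$ on $W$.
\item
For every $\eta>0$, some block $B$ satisfies $\kappa_s(B)\leq\eta$ on $F$ and $\gamma_\infty(B)\geq1/\eta$.
\end{enumerate}
\end{proposition}

\begin{proof}
\begin{enumerate}
\item
By Lemmas \ref{lem left} and \ref{lem right}, $r$ is separated from $F_1=F\cap[1,r)$ and from $F_2=F\cap(r,\infty)$.
Let $W$ be a bounded neighborhood that works for both.
Given $\eta$, let $(S_1,f_1)$ and $(S_2,f_2)$ be the corresponding pairs.
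On the product group, set
$$
E=E_1\otimes E_2,\qquad S=S_1\otimes\Id,\qquad S'=S_1\otimes S_2^{-1},\qquad f=f_1\otimes S_2f_2.
$$
Using $\norm{S}_s\leq\eta$ on $F_1$, and $S=(\Id\otimes S_2)S'$ on $F_2$, we get
\begin{equation}\label{finite upper}
\norm{Se}_s\leq\eta\big(\norm{e}_s+\norm{S'e}_s\big),\qquad e\in E,\ s\in F.
\end{equation}
Since $Sf=S_1f_1\otimes S_2f_2$ and $S'f=S_1f_1\otimes f_2$, we also have
\begin{equation}\label{finite lower}
\norm{f}_s+\norm{S'f}_s\leq2\eta\norm{Sf}_s,\qquad s\in W.
\end{equation}

\item
Write the group as $\prod_{i\leq\ell}\Z/N_i\Z$, and view the elements of $E$ as periodic functions on $\Z^\ell$.
Let $\Gamma$ be the set of characters spanning $E$.
For an integer $K\geq1$, let $D_K=\Z^\ell\cap\prod_i[0,KN_i)$.
On $E$, the operators $S$ and $S'$ are convolutions on $\Z^\ell$ with functions $\sigma$ and $\sigma'$ supported in $D_1$.
The convolution with
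$$
\Pi=|D_K|^{-1}\mathbf 1_{D_K}\sum_{\chi\in\Gamma}\chi
$$
is the identity on $E$.
Fix $\omega\in\R^\ell$ with rationally independent entries.
Let $\alpha$, $\beta_1$, $\varpi$ be the measures on $\R$ that are the images of $\sigma$, $\sigma'$, $\Pi$ under $k\mapsto k\cdot\omega$.
Let $\beta_2=K(\delta-\varpi)$.

\item
Let $\zeta\in C_c^\infty(\R)$ and $s\in F$.
For $x\in\R$, set $Z_x(k)=\zeta(x+k\cdot\omega)$, and define $e_x\in E$ by
$$
e_x(k)=\sum_{\chi\in\Gamma}\chi(k)\,\frac1{|D_K|}\sum_{l\in-D_K}\overline{\chi(l)}\,Z_x(l).
$$
The value $(\varpi*\zeta)(x+k\cdot\omega)$ is given by the same formula with $k-D_K$ in place of $-D_K$.
For $k\in D_1-D_1$, these two boxes differ by at most $C|D_K|/K$ points.
Here and in the rest of this step, $C$ is independent of $K$, $s$ and $\zeta$.
For such $k$, we deduce
$$
\norm{Z_x(k)-e_x(k)}_{L^s(dx)}\leq\norm{\zeta-\varpi*\zeta}_s+\frac CK\norm{\zeta}_s\leq\frac CK\norm{\zeta}_{B,s}.
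$$
Consider the space $L^s(\R\times D_1)$, with the uniform probability on $D_1$.
In this space, the functions $Z_x$, $\sigma*Z_x$, $\sigma'*Z_x$ have norms $\norm{\zeta}_s$, $\norm{\alpha*\zeta}_s$, $\norm{\beta_1*\zeta}_s$.
They differ from $e_x$, $Se_x$, $S'e_x$ by at most $CK^{-1}\norm{\zeta}_{B,s}$.
Applying \eqref{finite upper} to $e_x$ and taking the $L^s$ norm in $x$, we obtain
$$
\norm{\alpha*\zeta}_s\leq(\eta+C/K)\norm{\zeta}_{B,s}.
$$
We fix $K$ so that $\kappa_s(B)\leq2\eta$ on $F$.

\item
It remains to choose $z$.
For a large integer $J$, let $f_J=f\mathbf 1_{D_J}$ and
$$
z=\sum_kf_J(k)\,\psi(\cdot-k\cdot\omega).
$$
Here $\psi\in C_c^\infty\setminus\ens{0}$ is so narrow that its translates by $k\cdot\omega$, $k\in D_J+D_K$, have disjoint supports.
Up to the common factor $\norm{\psi}_s$, the $L^s$ norms of $z$, $\alpha*z$, $\beta_1*z$, $\beta_2*z$ are the $\ell^s$ norms of
$$
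f_J,\qquad\sigma*f_J,\qquad\sigma'*f_J,\qquad K(f_J-\Pi*f_J).
$$
These sequences are bounded independently of $J$.
Outside a set of $O(|D_J|/J)$ points, the last three coincide with $(Sf)\mathbf 1_{D_J}$, $(S'f)\mathbf 1_{D_J}$ and $0$.
So, as $J\to\infty$,
$$
\gamma_s(B)\longrightarrow\frac{\norm{Sf}_s}{\norm{f}_s+\norm{S'f}_s},
$$
uniformly on the bounded set $W$.
By \eqref{finite lower}, $\gamma_s(B)\geq1/(3\eta)$ on $W$ for large $J$.
Since $\eta$ is arbitrary, (i) is proved.

\item
For (ii), apply (i) with an odd integer $r\geq3$ larger than all the elements of $F$.
Let $r'$ be its conjugate exponent.
There is $\varphi\in C_c(\R)$ with $\norm{\varphi}_{r'}=1$ and $(\alpha*z*\varphi)(0)=\norm{\alpha*z}_r$.
By H\"older's inequality, $\norm{z*\varphi}_{B,\infty}\leq\norm{z}_{B,r}$.
It therefore suffices to replace $z$ by $z*\varphi$. \qedhere
\end{enumerate}
\end{proof}

\subsection{Construction of the system}

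\begin{proof}[Proof of Theorem \ref{thm profile}]
\begin{enumerate}
\item
Here $b=T_5$ and $T_0=T_4$.
We will take $g=(h_1,h_2,h_3,h_4)$ from Proposition \ref{prop gluing} and define $M$ by \eqref{def M}, so that $M$ is smooth.
For $T\geq T_4$, the components $w_1,w_2,w_3$ are free on $(0,b)$, because $T_3+T_5\leq T_4$.
Hence $P(q,T_4+a)$ is equivalent to $R(q,a)$ for $0<a<b$, and it always holds for $a\geq b$.

Set $\vartheta(s)=\theta(q)-T_4\in[0,b]$.
We have to arrange that, for $0<a<b$, the property $R(q,a)$ holds if $a>\vartheta(s)$ and fails if $a<\vartheta(s)$.
The largest value of $\vartheta$ is $\vartheta(\infty)$.
If it is zero, we take $M=0$.

\item
Otherwise, let $(b_i)_{i\geq1}$ be a dense sequence in $(0,\vartheta(\infty))$, and let
$$
F_i=\ens{s\in[1,\infty)\ :\ \vartheta(s)\leq b_i}.
$$
These sets are closed, by lower semicontinuity.
Let $r\in[1,\infty)\setminus F_i$.
If $r\leq2$, then $F_i\subset(r,\infty)$ by \eqref{rules}.
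If $r$ is even, then $F_i\subset[1,r)$ by \eqref{rules} and \eqref{extra rule}.
So Proposition \ref{prop blocks} (i) applies to $r$ and $F=F_i\cap[1,k]$, for every $k$.

For integers $k\geq i\geq1$, consider the compact set
$$
H_{i,k}=\ens{s\in[1,k]\ :\ \operatorname{dist}(s,F_i)\geq1/k},
$$
with $H_{i,k}=[1,k]$ if $F_i$ is empty.
Cover it with finitely many of the neighborhoods $W$, and only then choose $\eta$ small.
Adding one block from Proposition \ref{prop blocks} (ii), we obtain a finite family $\mathcal B_{i,k}$ of blocks such that
\begin{align}
\sum_{B\in\mathcal B_{i,k}}\kappa_s(B)&\leq2^{-k},&&s\in F_i\cap[1,k],\label{family small}\\
\max_{B\in\mathcal B_{i,k}}\gamma_s(B)&\geq k,&&s\in H_{i,k}\cup\ens{\infty}.\label{family large}
\end{align}
Arrange all these blocks in a sequence $(B_n)$, with $t_n=b_i$ when $B_n$ comes from $\mathcal B_{i,k}$, and apply Proposition \ref{prop gluing}.

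\item
Let $0<a<\vartheta(s)$, and choose $b_i\in(a,\vartheta(s))$.
Then $s\in H_{i,k}\cup\ens{\infty}$ for all large $k$.
By \eqref{family large} and Proposition \ref{prop gluing} (iii), $R(q,a)$ fails.

Let $\vartheta(s)<a<b$.
If $s=\infty$, then $t_n\leq a$ for all $n$, and $R(1,a)$ holds by Proposition \ref{prop gluing} (i).
If $s<\infty$, then $s\in F_i$ whenever $b_i>a$.
In the sum $\sum_{t_n>a}\kappa_s(B_n)$, the families with $k<s$ contribute finitely many terms.
By \eqref{family small}, the others contribute at most $\sum_kk2^{-k}$.
So $R(q,a)$ holds, by Proposition \ref{prop gluing} (ii). \qedhere
\end{enumerate}
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
Each of the four conditions is sufficient, by Theorem \ref{thm comparison}.
Assume that none holds.
The set
$$
Z=\ens{2,q_2}\cup\ens{q:2\leq q\leq q_2}\cup\ens{q\in\mathcal E:q\geq q_2}
$$
is a closed subset of $(1,\infty]$, and it does not contain $q_1$.
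The function $\theta$ equal to $T_4$ on $Z$ and to $T_4+T_5$ elsewhere satisfies the assumptions of Theorem \ref{thm profile}.
The corresponding system has $\Tinf(q_1)>\Tinf(q_2)$.
\end{proof}

\section{Example}\label{sect example}

We finish with the claims of Example \ref{ex}.
We have $m=2$, $p=1$, $T_1=T_3=1/2$ and $T_2=1$.
Thus $\rho_0=0$, $\tau=1$ and $b=1/2$, and neither \eqref{H1} nor \eqref{H2} holds.
With $h_1,h_2$ as in \eqref{only two}, the system built in Section \ref{sect dichotomy} is
$$
\begin{dcases}
\partial_ty_1-2\partial_xy_1=0,\qquad\partial_ty_2-\partial_xy_2=0,\\
\partial_ty_3+2\partial_xy_3=2h_1(x)\,y_1+3h_2(3x/2)\,y_2,\\
y_1(t,1)=u_1(t),\quad y_2(t,1)=u_2(t),\quad y_3(t,0)=0.
\end{dcases}
$$
In Step 5 of that section, $T^*=1$.
Hence $\Tinf(2)=1$, while $\Tinf(q)=3/2$ for $q\neq2$.

Suppose now that, for some $k\geq0$ and $T<3/2$, every $y^0\in C^k_c(0,1)^3$ can be steered to zero in time $T$ along a $C^k$ solution.
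By the equations, all the derivatives of order at most $k$ of such a solution vanish at $t=T$.
It can therefore be extended by zero, and we may assume that $T>1$.
Fix $a\in(T-1,b)$, and let $f$ be continuous on $[a,b]$ with $f(a)=0$.

Let $w=y_-(T-\cdot,0)$, so that $w_2(\sigma)=y_2^0(T-\sigma)$ for $T-1<\sigma<T$.
Since $[a,b]\subset(T-1,T)$, we can choose $y^0\in C_c^k(0,1)^3$ such that $w_2^{(k)}=f$ on $(a,b)$.
The controlled solution satisfies $h_1*w_1+h_2*w_2=0$ on $(0,b)$, and the derivatives of $w$ of order at most $k$ vanish at $0$.
Differentiating $k$ times, we see that $w^{(k)}$ is a bounded solution of \eqref{row} with datum $f$.

Such functions $f$ form a Banach space for the uniform norm, and they suffice to compute the norm of $L^1(a,b)$ by duality.
Step 4 of the proof of Proposition \ref{prop gluing} therefore applies with $q=\infty$, and shows that the numbers $\gamma_1(B_n)$ are bounded.
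This contradicts the choice of the blocks in Section \ref{sect dichotomy}.

\end{document}
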